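# A Short Proof of the Regret Bound for Test-Driven Code Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A code assistant that runs and revises its programs can learn how its environment behaves, but not what its user left unsaid. Menet, Hersche, Krause, and Rahimi make this precise with a Bayesian regret bound for Thompson sampling when part of the reward is unobservable. We prove their bound in two steps. First, probability matching shows that the regret of a round equals the expected error of the posterior mean at the optimal action. Second, one application of Jensen's inequality bounds this error. The proof uses no auxiliary copies of the reward, no tail estimates, no information inequalities, and no Cauchy–Schwarz. Under the original hypotheses, it improves the factor $\sqrt{2\log N}+3$ for $N$ actions to $\sqrt{2\log N}$, which we show to be asymptotically optimal.

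## 1 Introduction

Language models often write better code when they are shown the results of executing earlier attempts [Shinn et al., 2023, Chen et al., 2024]. This loop, known as backprompting, has a natural limit, since tests written by the model cannot reveal requirements that the task description omits.

Menet et al. [2026a] model the loop as Thompson sampling [Thompson, 1933] on a reward with an observable and a hidden component. Their main result on backprompting, Theorem 4.1, bounds the regret against a Thompson sampler that knows the entire observable component. The proof introduces independent copies of the reward, controls a maximal squared error by a union bound and a tail integral, and applies Cauchy–Schwarz twice. Known bounds on selection bias [Russo and Zou, 2020, O'Donoghue and Lattimore, 2021] could replace the tail analysis. These in turn condition on each possible optimal action and tune a separate parameter for each.

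We show that one exponential moment, with the same parameter for all actions and rounds, suffices. Our contributions are:

(1) We give a self-contained proof of the regret bound at full strength and with a smaller constant (Theorem 3.1). Its ingredients, probability matching [Russo and Van Roy, 2014] and the exponential-moment method, are classical. What we add is a way of combining them that removes the intermediate estimates.

(2) We show that the new constant is asymptotically optimal, even for binary rewards (Proposition 3.3).

(3) We show that the same two steps cover dependent reward components, with a suitably modified hypothesis (Proposition 3.4).

## 2 Preliminaries

**Notation** Let $\mathcal X=\mathrm{dom}(r)$ be a finite set of $N\ge2$ actions, such as pairs of a program and a test suite. (With one action there is no regret.) Rewards are random vectors indexed by $\mathcal X$, and expectations of vectors are taken entrywise. Thus $\mathbb E[Z\mid\mathcal G](x^*)$ is the entry of the vector $\mathbb E[Z\mid\mathcal G]$ at the random index $x^*$.

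**Problem setting** The reward is $r=r_{obs}+r_{hid}$, with both components integrable, and $x^*$ is a maximizer of $r$ under any tie-breaking rule. Playing $x$ reveals only $r_{obs}(x)$, so the history before round $n$ is $\mathcal H_n:=(x_i,r_{obs}(x_i))_{i=1}^{n-1}$. The learner and its benchmark draw
$$x_n\sim\mathbb P[x^*\mid\mathcal H_n]\qquad\text{and}\qquad x^*_{obs}\sim\mathbb P[x^*\mid r_{obs}].$$
Each draw uses its own random seed. The seeds are independent of each other and of $(r_{obs},r_{hid},x^*)$.

**Posterior uncertainty** Let $\xi_n:=r_{obs}-\mathbb E[r_{obs}\mid\mathcal H_n]$ be the error of the posterior mean. We call $r_{obs}(x)$ *$\sigma_n(x)$-subgaussian given $\mathcal H_n$* if $\sigma_n(x)$ is a finite function of $\mathcal H_n$ and
$$\mathbb E\big[e^{\lambda\xi_n(x)}\mid\mathcal H_n\big]\le e^{\lambda^2\sigma_n^2(x)/2}\qquad\text{for all }\lambda\in\mathbb R.\tag{1}$$
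The cumulative regret and the cumulative uncertainty are
$$\mathrm{Reg}_T:=\mathbb E\Big[\sum_{n=1}^T r(x^*_{obs})-r(x_n)\Big],\qquad\Gamma_T:=\mathbb E\Big[\sum_{n=1}^T\sigma_n^2(x_n)\Big].$$

## 3 Regret with an unobservable reward component

We first state the bound and describe its proof. We then examine the constant and the independence assumption. Complete proofs are in Appendix C.

### 3.1 One exponential moment bounds the regret

**Theorem 3.1 (Regret bound).** *Let $r_{obs}$ and $r_{hid}$ be independent, and let $r_{obs}(x)$ be $\sigma_n(x)$-subgaussian given $\mathcal H_n$ for all $x$ and $n$. Then*
$$\mathrm{Reg}_T\le\sqrt{2\log N}\,\sqrt{T\,\Gamma_T}.$$

Theorem 4.1 of Menet et al. [2026a] has the same hypotheses and the larger factor $\sqrt{2\log N}+3$, so it follows at once.

**Interpretation** The proof evaluates everything at $x^*$. In expectation, a Thompson sampler earns its own posterior mean of $r$ at $x^*$. The benchmark and the learner have the same posterior mean for $r_{hid}$, so the hidden component cancels:
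$$\mathbb E[r(x^*_{obs})-r(x_n)]=\mathbb E[\xi_n(x^*)].\tag{2}$$
The remaining difficulty is that $x^*$ depends on $\xi_n$, while the scale $\sigma_n(x)$ varies with the action. We subtract the variance term before exponentiating. By (1), every action then contributes at most $1$, whatever its scale:
$$\exp\mathbb E\Big[\lambda\xi_n(x^*)-\tfrac{\lambda^2}{2}\sigma_n^2(x^*)\Big]\le\sum_{x\in\mathcal X}\mathbb E\exp\Big(\lambda\xi_n(x)-\tfrac{\lambda^2}{2}\sigma_n^2(x)\Big)\le N.\tag{3}$$
The logarithm of (3) is linear in both the regret and the uncertainty. It can therefore be summed over the rounds directly, and $\lambda$ is chosen once at the end. Table 1 compares this with the earlier arguments.

**Table 1:** Ways to control the error at the optimal action. The two middle works do not treat hidden rewards. Their rows describe the proofs obtained by combining them with identity (2).

| Argument | Main estimate | Cauchy–Schwarz |
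|---|---|---|
| Menet et al. [2026a] | tail bounds, union bound, and tail integral for the maximal squared error | over actions and rounds |
| Russo and Zou [2020] | variational formula for relative entropy, optimized per action | over actions and rounds |
| O'Donoghue and Lattimore [2021] | conditional means bounded by inverse rate functions, one per action | over actions and rounds |
| This paper | Jensen's inequality with a single $\lambda$ | none |

Adding the gap between the benchmark and the optimum recovers Corollary 4.2 of Menet et al. [2026a], again with the smaller constant.

**Corollary 3.2 (Irreducible regret).** *In the setting of Theorem 3.1, let $\Delta:=\mathbb E[r(x^*)-r(x^*_{obs})]$. Then*
$$\mathbb E\Big[\sum_{n=1}^T r(x^*)-r(x_n)\Big]\le\sqrt{2T\,\Gamma_T\log N}+T\Delta.$$

### 3.2 The constant is asymptotically optimal

Replacing one term by a sum of $N$ terms in (3) may look wasteful. Yet almost nothing is lost when the task is to find the one correct program among $N$ candidates.

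**Proposition 3.3 (Sharpness).** *Let $x^*$ be uniform on $\mathcal X$, let $r_{obs}(x)=\mathbf 1_{x=x^*}$, and let $r_{hid}=0$. For $1\le T\le N-2$, there are parameters $\sigma_n$ satisfying (1) such that*
$$\frac{\mathrm{Reg}_T}{\sqrt{T\,\Gamma_T}}\ge\Big(1-\frac{T+1}{2N}\Big)\sqrt{2\log(N-T)}.$$

**Interpretation** For any horizon $T=o(N)$, the right-hand side is $(1-o(1))\sqrt{2\log N}$. Hence the factor in Theorem 3.1 cannot be replaced by $c\sqrt{2\log N}$ with $c<1$.

### 3.3 The proof extends to dependent components

Independence is a strong assumption when $r$ records pass or fail. A sum of two independent nonconstant variables takes at least three values, so at every action one component would have to be constant. It is therefore useful to know what holds without independence.

**Proposition 3.4 (Dependent components).** *Allow $r_{obs}$ and $r_{hid}$ to be dependent, and set $g:=\mathbb E[r\mid r_{obs}]$. Suppose that $g(x)$ is $\sigma_n(x)$-subgaussian given $\mathcal H_n$ for all $x$ and $n$, and that $\Gamma_T<\infty$. Then*
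$$\mathrm{Reg}_T\le\sqrt{2T\,\Gamma_T\,I(x^*;r_{obs})},$$
*where $I(x^*;r_{obs})\le\log N$ is the mutual information.*

**Interpretation** Under independence, $g$ and $r_{obs}$ differ by a constant vector. The proposition then sharpens Theorem 3.1 by charging only for what the environment can reveal about $x^*$.

Without independence, the hypothesis has to move from $r_{obs}$ to $g$. To see why, take $\mathcal X=\{0,1,2\}$ and $B$ uniform on $\{1,2\}$, with $r(x)=\mathbf 1_{x=B}$ and $r_{obs}=(B-1,0,0)$. The benchmark reads $B$ from $r_{obs}(0)$ and always earns $1$. The learner never plays action $0$, observes only zeros, and earns $1/2$ on average. Thus $\mathrm{Reg}_T=T/2$, although $r_{obs}$ has no uncertainty at any action played. This is a version of the revealing-action example of Russo and Van Roy [2018].

## 4 Conclusion

The regret bound for Thompson sampling with an unobservable reward component follows from one identity and one exponential moment. The identity cancels the hidden component. The exponential moment handles all actions and rounds with a single parameter and gives the optimal leading constant.

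## A Limitations

Our results concern exact Thompson sampling and do not address how closely a language model follows that policy. We also give no new bounds on $\Gamma_T$. In Proposition 3.4 it may grow linearly, as the example in Section 3.3 shows.

Menet et al. [2026a] also prove a signal-to-noise theorem for post-generation selection, which is logically separate from the regret bound. Appendix C.4 records a condensed form of their proof, for which we claim no new idea.

## B Related work

**Probability matching** Russo and Van Roy [2014] base their analysis on the fact that a function determined by the history has the same expectation at the Thompson sample as at the optimum. Identity (4) below is this principle, applied to the benchmark as well as to the learner.

**Selection bias** Russo and Zou [2020, Proposition A.1] bound the bias of a selected subgaussian variable by $\sqrt{2I\,\mathbb E[\sigma^2]}$, where $\sigma$ is the selected parameter and $I$ is the mutual information between the selection and the data. O'Donoghue and Lattimore [2021] and Tarbouriech et al. [2023] use related per-action estimates to bound regret. Menet et al. [2026b] obtain a bound in terms of policy entropy for Gaussian rewards. These are the closest earlier results. For $r_{hid}=0$, the constant $\sqrt{2\log N}$ and its refinement by entropy already follow from this line of work. Given our Step 1, the proposition of Russo and Zou would also yield Theorem 3.1 and Proposition 3.4, by the longer route shown in Table 1.

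**Exponential moments** Inequality (3) adapts the textbook bound on the expected maximum of subgaussian variables [Boucheron et al., 2013, Section 2.5]. A single temperature with a variance bonus appears in K-learning [O'Donoghue, 2021], where it bounds the expected optimal value and defines a Boltzmann policy. The reweighting in the proof of Proposition 3.4 is the usual change of measure behind the Donsker–Varadhan inequality.

## C Proofs

### C.1 Discussion of assumptions

**Integrability** Assuming integrable rewards adds nothing to the hypotheses of Menet et al. [2026a]. They require a finite mean for $r_{hid}$, and $r_{obs}$ is subgaussian given the empty history $\mathcal H_1$.

**Sampling** Independent seeds are the usual meaning of drawing from a posterior. By induction on $n$, the history $\mathcal H_n$ is a function of $r_{obs}$ and the seeds of the earlier rounds.

### C.2 Proof sketches

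**Proof sketch of Theorem 3.1.** Probability matching moves both the regret and the uncertainty of a round to $x^*$. Inequality (3) compares the two, and we sum over the rounds.

**Proof sketch of Proposition 3.3.** The learner searches without replacement, so its regret is explicit. An indicator of probability about $1/N$ is subgaussian with $\sigma^2$ about $1/(2\log N)$.

**Proof sketch of Proposition 3.4.** We repeat the proof of Theorem 3.1 with $g$ in place of $r_{obs}$, weighting each action by the ratio of its prior to its posterior probability of being optimal.

### C.3 Main results

**Theorem 3.1.** *If $r_{obs}$ and $r_{hid}$ are independent and (1) holds for all $x$ and $n$, then $\mathrm{Reg}_T\le\sqrt{2T\,\Gamma_T\log N}$.*

*Proof.* We may assume $\Gamma_T<\infty$. Write $\rho_n:=\mathbb E[r(x^*_{obs})-r(x_n)]$ and $v_n:=\mathbb E[\sigma_n^2(x_n)]$.

*Step 1: probability matching.* Let $(\mathcal G,y)$ be either $(r_{obs},x^*_{obs})$ or $(\mathcal H_n,x_n)$. For any integrable or nonnegative vector $Z$ determined by $r$ and $\mathcal G$,
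$$\mathbb E[Z(y)]=\sum_x\mathbb E\big[\mathbb P[x^*=x\mid\mathcal G]\,Z(x)\big]=\sum_x\mathbb E\big[\mathbf 1_{x^*=x}\,\mathbb E[Z(x)\mid\mathcal G]\big]=\mathbb E\big[\mathbb E[Z\mid\mathcal G](x^*)\big].\tag{4}$$
The first equality is the sampling rule. The second follows by conditioning both sides on $\mathcal G$.

The history is a function of $r_{obs}$ and the seeds, so $r_{hid}$ is independent of $(r_{obs},\mathcal H_n)$. The vector $\mathbb E[r_{hid}]$ therefore cancels in the difference
$$\mathbb E[r\mid r_{obs}]-\mathbb E[r\mid\mathcal H_n]=r_{obs}-\mathbb E[r_{obs}\mid\mathcal H_n]=\xi_n.$$
Apply (4) to $Z=r$ for both choices of $\mathcal G$, and to $Z=\sigma_n^2$ for $\mathcal G=\mathcal H_n$. This gives
$$\rho_n=\mathbb E[\xi_n(x^*)],\qquad v_n=\mathbb E[\sigma_n^2(x^*)].\tag{5}$$

*Step 2: one exponential moment.* Fix $\lambda>0$ and put $M_n:=\lambda\xi_n-\lambda^2\sigma_n^2/2$. By (1), $\mathbb E[e^{M_n(x)}]\le1$ for every fixed $x$. By (5) and Jensen's inequality,
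$$e^{\lambda\rho_n-\lambda^2v_n/2}=e^{\mathbb E[M_n(x^*)]}\le\mathbb E\big[e^{M_n(x^*)}\big]\le\sum_x\mathbb E\big[e^{M_n(x)}\big]\le N.$$
Taking logarithms and summing over $n$ gives
$$\mathrm{Reg}_T\le\frac{T\log N}{\lambda}+\frac{\lambda\,\Gamma_T}{2}.$$
The infimum of the right-hand side over $\lambda>0$ is $\sqrt{2T\,\Gamma_T\log N}$. $\square$

**Proposition 3.3.** *For $x^*$ uniform, $r_{obs}(x)=\mathbf 1_{x=x^*}$, $r_{hid}=0$, and $1\le T\le N-2$, suitable parameters $\sigma_n$ give $\mathrm{Reg}_T/\sqrt{T\,\Gamma_T}\ge\big(1-\frac{T+1}{2N}\big)\sqrt{2\log(N-T)}$.*

*Proof.* Here $x^*_{obs}=x^*$. The learner draws uniformly among the untried actions until it finds $x^*$, and plays $x^*$ from then on. Hence $\mathbb P[x_n=x^*]=n/N$ and
$$\mathrm{Reg}_T=T\Big(1-\frac{T+1}{2N}\Big).$$

We use the inequality of Kearns and Saul [1998], proved by Berend and Kontorovich [2013]. For $0<p<1/2$ and $\lambda\in\mathbb R$, it states that
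$$(1-p)e^{-\lambda p}+p\,e^{\lambda(1-p)}\le\exp\Big(\frac{(1-2p)\,\lambda^2}{4\log((1-p)/p)}\Big).$$
Given $\mathcal H_n$ with $n\le T$, each $r_{obs}(x)$ is either known or Bernoulli with $p=1/(N-n+1)\le1/3$. In the latter case $(1-p)/p=N-n\ge N-T$. So (1) holds in both cases with $\sigma_n^2(x)=1/(2\log(N-T))$. Then $\sqrt{T\,\Gamma_T}=T/\sqrt{2\log(N-T)}$, which proves the claim. $\square$

**Proposition 3.4.** *If $g=\mathbb E[r\mid r_{obs}]$ is entrywise $\sigma_n$-subgaussian given $\mathcal H_n$ and $\Gamma_T<\infty$, then $\mathrm{Reg}_T\le\sqrt{2T\,\Gamma_T\,I(x^*;r_{obs})}$.*

*Proof.* Let $u$ collect the seeds. Since $\mathbb E[r\mid r_{obs},u]=g$ and $\mathcal H_n$ is a function of $(r_{obs},u)$, we have $\mathbb E[r\mid\mathcal H_n]=\mathbb E[g\mid\mathcal H_n]$. Identity (4) did not use independence of the components, so (5) holds with $\xi_n:=g-\mathbb E[g\mid\mathcal H_n]$. Define $M_n$ as before from this $\xi_n$.

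Let $q(x):=\mathbb P[x^*=x]$ and $p(x):=\mathbb P[x^*=x\mid r_{obs}]=\mathbb P[x^*=x\mid r_{obs},u]$. Both are positive at $x^*$ almost surely, and
$$I:=I(x^*;r_{obs})=\mathbb E\Big[\log\frac{p(x^*)}{q(x^*)}\Big].$$
Since $M_n$ is a function of $(r_{obs},u)$, Jensen's inequality and conditioning on $(r_{obs},u)$ give
$$e^{\lambda\rho_n-\lambda^2v_n/2-I}\le\mathbb E\Big[\frac{q(x^*)}{p(x^*)}\,e^{M_n(x^*)}\Big]=\sum_xq(x)\,\mathbb E\big[\mathbf 1_{p(x)>0}\,e^{M_n(x)}\big]\le1.$$
Take logarithms, sum over $n$, and minimize over $\lambda$ as before. $\square$

### C.4 The signal-to-noise theorem

Theorem 3.10 of Menet et al. [2026a] concerns i.i.d. agreement scores $Z_1,\dots,Z_m\in[0,1]$ with mean $\mu\in(0,1)$. It compares the soft estimator $S=\frac1m\sum_jZ_j$ with the hard estimator $H=\prod_j\mathbf 1_{Z_j=1}$ through $\mathrm{SNR}(Y)=\mathbb E[Y]^2/\mathrm{Var}(Y)$. Assume $\mathbb P[Z_1=1]>0$, since otherwise $\mathrm{SNR}(H)$ is undefined, and set $a:=1/\mu$.

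For $Y\in[0,1]$, the bound $Y^2\le Y$ gives $1/\mathrm{SNR}(Y)\le1/\mathbb E[Y]-1$, with equality for binary $Y$. Averaging divides the variance by $m$, so $1/\mathrm{SNR}(S)\le(a-1)/m$. Since $H\le\prod_jZ_j$, we also have $1/\mathrm{SNR}(H)\ge a^m-1$. Dividing yields their bound:
$$\frac{\mathrm{SNR}(S)}{\mathrm{SNR}(H)}\ge m\,\frac{a^m-1}{a-1}=m\,(1+a+\dots+a^{m-1})\ge m^2.$$
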